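\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\calD{{\mathcal D}}
\newcommand\calY{{\mathcal Y}}
\newcommand\pred{\mathrm{Pred}}
\newcommand\inc{\mathrm{In}}
\newcommand\lo{\mathrm{Low}}

\begin{document}
\title{Total Flow Analysis with Arbitrary Curves,\\ and a Converse to Its Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Total Flow Analysis (TFA) bounds delays in FIFO networks by a fixpoint iteration. For leaky-bucket flows and rate-latency nodes, Plassart and Le Boudec proved that all its versions agree and that their limit is a valid bound. We prove both facts for arbitrary curves, even with zero propagation delays, if the network starts empty and the single-node bounds are positive and finite. Our main result is a converse, for fluid traffic and TFA without line shaping. Split the flows into small parts and unfold the network so that its node--flow incidence graph has large girth. This leaves the TFA limit unchanged, and the true worst-case delays tend to it. In the linear, strictly locally stable case, if the spectral radius of the iteration exceeds $1$, then some finite, strictly locally stable network with the same iterates is unstable. Last, the empty start is needed: periodic multicast flows can sustain forever delays that exceed the TFA limit by any given factor.
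\end{abstract}
\begin{IEEEkeywords}
Network calculus, Total Flow Analysis, FIFO, cyclic dependencies, worst-case delay, tightness, stability
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Delay guarantees in time-sensitive networks are often obtained with Total Flow Analysis (TFA). The method bounds the delay at a node from a description of its input traffic, and it describes this traffic from the delay bounds of the upstream nodes. With cyclic dependencies, the two steps must be iterated \cite{thomas}. Plassart and Le Boudec \cite{plb} proved that, for leaky-bucket flows and rate-latency nodes, neither the cuts nor the order of the updates affects the outcome, and that a finite limit is a valid bound. Their proofs rest on concavity, which makes the fixpoint unique. TFA has since been extended to piecewise-linear concave curves \cite{adm} and to generic curves \cite{gfp}.

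These results give upper bounds only. They do not say how far the limit is from the true worst case, or what divergence implies. TFA is known to be pessimistic on many networks, where linear programs give smaller bounds and larger stability regions \cite{tradeoff,drr}. Could a better bound be deduced from the same local data? Is the convergence condition of TFA ever needed for stability? Does the initial state matter when there are several fixpoints?

We answer these questions for fluid FIFO networks with min-plus service curves, one delay bound per node, and positive, finite single-node bounds. Our contributions are the following.
\begin{itemize}
\item For arbitrary arrival, service and shaping curves, all versions of TFA have the same limit $d^*$ (Theorem~\ref{th:equiv}). If the network starts empty, each finite coordinate of $d^*$ is a valid bound, even with zero propagation delays (Theorem~\ref{th:correct}). Under mild conditions, long-term rates alone decide convergence (Theorem~\ref{th:rates}).
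\item Without line shaping and propagation delays, we prove a lower bound on the true worst-case delays in terms of the girth of the node--flow incidence graph (Theorem~\ref{th:lower}). It yields our main result: \emph{$d^*$ is exactly the supremum of the true worst-case delays over the covers of the network}, a family of networks that all have the same TFA iterates (Theorem~\ref{th:exact}). This holds for every topology, per node and end to end, whether $d^*$ is finite or not.
\item For a strictly locally stable network with leaky buckets, rate-latency curves and no shaping, a spectral radius above $1$ implies that a finite, strictly locally stable network with the same TFA iterates is unstable (Theorem~\ref{th:unstable}).
\item Under the rate condition, the delays from any finite initial content are asymptotically bounded by the \emph{greatest} fixpoint (Theorem~\ref{th:recover}). With periodic multicast flows, they can stay above any given multiple of $d^*$ (Theorem~\ref{th:lock}).
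\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:soa} the earlier work. Section~\ref{sec:upper} proves equivalence and correctness, Section~\ref{sec:lower} proves the converse, and Section~\ref{sec:init} treats initial states. Two elementary lemmas are collected in Section~\ref{sec:back}, and Section~\ref{sec:num} works out two examples.

\section{System Model}
\label{sec:model}

\subsection{FIFO Network}

A \emph{curve} is a nondecreasing, left-continuous function $\mathbb R\to[0,\infty]$ that vanishes on $(-\infty,0]$. There are $n$ nodes and finitely many flows. A flow follows a directed tree of distinct nodes, which is a path if the flow is unicast. It is \emph{fresh} at the root. We write $f\ni i$ if flow $f$ crosses node $i$.

Flow $f$ has a finite arrival curve $\alpha_f\not\equiv0$. We take it sub-additive, since an arrival curve can be replaced by its sub-additive closure \cite{book}. Thus $\alpha_f(t)>0$ for $t>0$. Node $i$ has a service curve $\beta_i$. No concavity, convexity or continuity is assumed. The \emph{linear model} is the special case $\alpha_f(t)=b_f+r_ft$ for $t>0$ and $\beta_i(t)=R_i[t-T_i]^+$, with $b_f,r_f>0$ and $\sum_{f\ni i}r_f\le R_i$.

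An \emph{edge} $\ell=(j,i)$ is a pair of nodes that are consecutive for some flow $f$; we then write $f\in\ell$. It has a constant propagation delay $p_\ell\ge0$ and a shaping curve $\sigma_\ell$. As in \cite{tradeoff}, line rate and packetization are represented by $\sigma_\ell(t)=L+Ct$. There is \emph{no shaping} on $\ell$ if $\sigma_\ell(t)=\infty$ for $t>0$.

A \emph{trajectory} consists of finite curves $S_f$, $A_{f,i}$ and $B_{f,i}$. They count the data of $f$ that, before time $t$, has been emitted, has entered $i$ and has left $i$. With $A_i=\sum_fA_{f,i}$ and $B_i=\sum_fB_{f,i}$, the constraints are as follows.
\begin{enumerate}
\item $A_{f,i}=S_f$ at the root, $A_{f,i}(t)=B_{f,j}(t-p_\ell)$ if $f\in\ell=(j,i)$, and $B_{f,i}\le A_{f,i}$.
\item $S_f$ has arrival curve $\alpha_f$, i.e., $S_f(t)-S_f(s)\le\alpha_f(t-s)$ for $s\le t$. For $\ell=(j,i)$, the sum $\sum_{f\in\ell}A_{f,i}$ has arrival curve $\sigma_\ell$.
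\item $B_i(t)\ge(A_i*\beta_i)(t)=\inf_{s\le t}\{A_i(s)+\beta_i(t-s)\}$.
\item (FIFO) If $B_i(t)\ge A_i(s)$, then $B_{f,i}(t)\ge A_{f,i}(s)$ for all $f\ni i$.
\end{enumerate}
In particular, the network starts empty. A node is \emph{transparent} if $B_{f,i}=A_{f,i}$ for all $f$; it then satisfies 3) and 4).

The \emph{worst-case delay} $W_i$ is the infimum of the $\delta\ge0$ such that $B_{f,i}(t+\delta)\ge A_{f,i}(t)$ for all trajectories, all $f\ni i$ and all $t$. The worst-case end-to-end delay $W_{f,i}$ of flow $f$ is defined in the same way from $B_{f,i}(t+\delta)\ge S_f(t)$.

\subsection{The Incidence Graph}

The \emph{incidence graph} is the undirected bipartite graph on nodes and flows in which $f$ is adjacent to $i$ when $f\ni i$. The \emph{girth} of the network is the length of a shortest cycle in this graph. For example, the girth exceeds $4$ when no two flows share two nodes. A network of large girth can have cyclic dependencies.

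\subsection{Notation List}

Inequalities between vectors, strict or not, hold in every coordinate.
\begin{itemize}
\item $\inc(i)$ is the set of edges into $i$, and $\pred_f(i)$ is the set of nodes strictly upstream of $i$ for flow $f$.
\item $d_i$ is a delay bound at $i$, and $z_{f,i}$ is a bound on the jitter of $f$ at the input of $i$, equal to $0$ at the root. In the linear model, the propagated burstiness of \cite{plb} is $b_f+r_fz_{f,i}$.
\item $h(a,\beta)=\inf\{\delta\ge0: a(t)\le\beta(t+\delta)\text{ for all }t>0\}$ is the horizontal deviation.
\item For $t>0$, the input of node $i$ is described by
\begin{multline*}
a_i(t;z)=\sum_{f\text{ fresh at }i}\alpha_f(t)\\
+\sum_{\ell\in\inc(i)}\min\Big\{\sigma_\ell(t),\sum_{f\in\ell}\alpha_f(t+z_{f,i})\Big\},
\end{multline*}
where $\alpha_f(\infty)=\sup_t\alpha_f(t)$.
\item $\calD_i(z)=h(a_i(\cdot\,;z),\beta_i)$ and $\calY_{f,i}(d)=\sum_{j\in\pred_f(i)}d_j$.
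\item $F=\calD\circ\calY$ and $\lo(F)=\{d\in[0,\infty)^n:d\le F(d)\}$.
\end{itemize}
Throughout the paper we assume
\begin{equation}
0<F_i(0)<\infty\quad\text{for every node }i.\tag{H}
\end{equation}
Finiteness is a form of local stability, and positivity is also used in \cite{plb}. The map $F$ is isotonic. By Lemma~\ref{lem:h}, it is finite and continuous on $[0,\infty)^n$. The iterates $F^k(0)$ increase, and we set
\[
d^*=\lim_{k\to\infty}F^k(0)\in(0,\infty]^n,\qquad z^*=\calY(d^*).
\]
If $d^*$ is finite, it is the least fixpoint of $F$.

\section{State of the Art}
\label{sec:soa}

\subsection{Versions of TFA}

The algorithms of \cite{thomas,plb} are built from three update rules:
\begin{align}
d_i&\gets\calD_i(z),\tag{U1}\\
z_{f,i}&\gets\calY_{f,i}(d),\tag{U2}\\
z_{f,i}&\gets z_{f,j}+d_j\quad\text{for }f\in(j,i).\tag{U3}
\end{align}
SyncTFA, AsyncTFA and AltTFA apply (U1) and (U2) in different orders. FPTFA applies (U1) and (U3) in a topological order of the cut network, and postpones the writes on the cut until the end of each sweep.

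We call \emph{run} any sequence that starts from $(z,d)=0$ and in which, at each step, some variables are overwritten by these rules, with arguments read from any earlier steps. A run is \emph{fair} if every variable (other than the root jitters, which stay $0$) is overwritten infinitely often and every step is read only finitely often. All the versions above are fair runs, whatever the cut.

\subsection{Known Guarantees}

We use two results of \cite{plb} on an isotonic map $F:[0,\infty)^n\to[0,\infty)^n$.
\begin{itemize}
\item If $\lo(F)$ is bounded, it has a greatest element $\bar d$, which is the greatest fixpoint of $F$ \cite[Theorem~6]{plb}.
\item If $F$ is concave and $F(0)>0$, any fixpoint is the greatest element of $\lo(F)$ \cite[Theorem~7]{plb}.
\end{itemize}
The time-stopping method validates the greatest fixpoint, and Bouillard \cite[Theorem~1]{stab} states it for arbitrary curves. For the iteration from below, the proof in \cite{thomas} needs an assumption on propagation delays. The related theory of Jonsson et al.\ \cite{jonsson} excludes zero-delay cycles. The use of fixpoint TFA with non-concave curves is due to Tabatabaee et al.\ \cite{gfp}. Section~\ref{sec:upper} is closest to these works: it gives short proofs for all versions at once, in the generality that the converse requires.

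On the side of lower bounds, the exact worst-case delay of a feed-forward FIFO network with piecewise-linear concave and convex curves is given by a mixed-integer program of exponential size \cite{stea}. Charny and Le Boudec \cite{charny} and Bennett et al.\ \cite{bennett} build particular hierarchical networks in which many small flows accumulate jitter level by level. We borrow this mechanism in Theorem~\ref{th:lower}, and show that it reproduces the TFA iteration of any given network with any curves. Andrews \cite{andrews} constructs unstable FIFO networks at arbitrarily low load. We know of no earlier result that matches the TFA limit, or its convergence threshold, for every topology.

\section{TFA with Arbitrary Curves}
\label{sec:upper}

\subsection{Equivalence of All Versions}

\begin{theorem}\label{th:equiv}
Every fair run converges to $(z^*,d^*)$, coordinate by coordinate, in $[0,\infty]$.
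\end{theorem}
\begin{proof}
We use the usual sandwich argument for monotone asynchronous iterations \cite{bt}. All rules are isotonic, and $\calY_{f,j}(d)+d_j=\calY_{f,i}(d)$ for $f\in(j,i)$. By induction, after $k$ steps we have $d\le F^k(0)$ and $z\le\calY(F^k(0))$.

Conversely, suppose that $d\ge F^k(0)$ from some step on, which is true for $k=0$. By fairness and induction on the depth of $i$ in the tree of $f$, we have $z_{f,i}\ge\calY_{f,i}(F^k(0))$ from some later step on, whichever of (U2) and (U3) is used. By fairness and (U1), eventually $d\ge F^{k+1}(0)$. The two bounds give the result.
\end{proof}

\subsection{Correctness}

\begin{theorem}\label{th:correct}
For all propagation delays $p_\ell\ge0$, we have $W_i\le d^*_i$ at every node. Moreover, $\alpha_f(\cdot+z^*_{f,i})$ is an arrival curve for $A_{f,i}$ in every trajectory.
\end{theorem}
It follows that the finite coordinates of $d^*$ are valid even if TFA diverges elsewhere. The proof is an induction on time, as is common in response-time analysis. The delay bounds themselves provide the time step, so no physical delay is needed.
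\begin{proof}
Let $d^*_i<\infty$ and $t>0$. By Lemma~\ref{lem:h}, $a_i(t;\calY(F^k(0)))\le\beta_i(t+d_i^*)$ for all $k$. The $\alpha_f$ are left-continuous, so letting $k\to\infty$ gives
\begin{equation}\label{eq:dom}
a_i(t;z^*)\le\beta_i(t+d_i^*).
\end{equation}
Fix a trajectory and let $\eta=\min_iF_i(0)>0$. Let $H(\tau)$ be the property
\[
B_{f,i}(t)\ge A_{f,i}(t-d_i^*)\quad\text{for all }t\le\tau,\text{ all }i,\text{ all }f\ni i,
\]
where curves take the value $0$ at $-\infty$. Property $H(0)$ is trivial. We assume $H(\tau)$ and prove $H(\tau+\eta)$.

Let $p$ be the total propagation delay of $f$ from its root to $i$. Applying $H(\tau)$ at each node of $\pred_f(i)$ gives $A_{f,i}(s)\ge S_f(s-p-z^*_{f,i})$ for $s\le\tau$. Also $A_{f,i}(t')\le S_f(t'-p)$ for all $t'$. Hence, for $s\le\tau$ and $t'>s$,
\begin{equation}\label{eq:win}
A_{f,i}(t')-A_{f,i}(s)\le\alpha_f(t'-s+z^*_{f,i}).
\end{equation}
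Now let $d_i^*<\infty$, $t\le\tau+\eta$ and $t'=t-d_i^*\le\tau$. For $s<t'$, inequality \eqref{eq:win}, the shaping constraints and \eqref{eq:dom} give
\[
A_i(t')-A_i(s)\le a_i(t'-s;z^*)\le\beta_i(t-s).
\]
For $s\ge t'$ we have $A_i(s)\ge A_i(t')$. Therefore $B_i(t)\ge(A_i*\beta_i)(t)\ge A_i(t')$, and FIFO gives $H(\tau+\eta)$. So $H(\tau)$ and \eqref{eq:win} hold for every $\tau$.
\end{proof}

\subsection{Convergence}

Here and in Section~\ref{sec:init} we use the following assumption.
\begin{description}
\item[(R)] The curves $\alpha_f$, $\beta_i$ and, on shaped edges, $\sigma_\ell$ have finite long-term rates $r_f=\lim_{t\to\infty}\alpha_f(t)/t$, $R_i$ and $C_\ell$. Every node is \emph{strictly locally stable}: $\sum_{f\ni i}r_f<R_i$.
\end{description}
Define $a_i^\infty$ and $F^\infty$ like $a_i$ and $F$, with these curves replaced by $r_ft$, $R_it$ and $C_\ell t$. The map $F^\infty$ is positively homogeneous. The \emph{rate condition} is
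\begin{equation}\label{eq:rate}
F^\infty(x)<x\quad\text{for some }x\in(0,\infty)^n.
\end{equation}
Such asymptotic maps are standard for concave iterations \cite{cav}. That fixpoint stability conditions should depend only on rates is observed in \cite[Section~5.4]{stab}.

\begin{theorem}\label{th:rates}
Assume (R).
\begin{enumerate}
\item If \eqref{eq:rate} holds, then $d^*$ is finite and $\lo(F)$ is bounded.
\item Suppose that $\alpha_f(t^+)>r_ft$, $\beta_i(t)\le R_it$ and, on shaped edges, $\sigma_\ell(t^+)>C_\ell t$, for all $t\ge0$. If $d^*$ is finite, then \eqref{eq:rate} holds.
\end{enumerate}
\end{theorem}
Here $t^+$ denotes a right limit. Item 2) applies to leaky buckets with positive bursts and to periodic flows, $\alpha_f(t)=L\lceil t/P\rceil$.
\begin{proof}
1) Fix $i$. Below, $c$ is a constant that depends only on the network and on $x$. For $\lambda>0$, the quantity $a_i^\infty(t;\calY(\lambda x))$ is at most $R_i(t+\lambda F_i^\infty(x))$. It is also at most $t\sum_{f\ni i}r_f+c\lambda$. A convex combination, with small positive weight on the second bound, gives
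\[
a_i^\infty(t;\calY(\lambda x))\le(R_i-\gamma)(t+\lambda x_i)
\]
for some $\gamma>0$ independent of $t$ and $\lambda$.

For every $\varepsilon>0$ there is $K$ such that each curve in (R) differs from its linear part by at most $K+\varepsilon t$. Thus
\[
a_i(t;\calY(\lambda x))\le(R_i-\gamma)(t+\lambda x_i)+c(K+\varepsilon t+\varepsilon\lambda).
\]
Choose $\varepsilon$ small, then $\lambda_0$ large. For all $\lambda\ge\lambda_0$ and $t>0$, the right-hand side is at most
\[
(R_i-\varepsilon)(t+\lambda x_i-1)-K\le\beta_i(t+\lambda x_i-1).
\]
With $\lambda_0$ common to all nodes, we obtain $F(\lambda x)<\lambda x$ for $\lambda\ge\lambda_0$. Hence $d^*\le\lambda_0x$. If $d\in\lo(F)$ had $\lambda=\max_id_i/x_i\ge\lambda_0$, then $d\le F(d)\le F(\lambda x)<\lambda x$, a contradiction.

2) By strict local stability, $F_i^\infty(d^*)$ is the maximum of $a_i^\infty(t^+;z^*)/R_i-t$ over $t\ge0$. At a maximizer $t$, the hypotheses and \eqref{eq:dom} give
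\begin{align*}
R_i(t+F^\infty_i(d^*))&=a_i^\infty(t^+;z^*)\\
&<a_i(t^+;z^*)\le R_i(t+d_i^*).
\end{align*}
So \eqref{eq:rate} holds with $x=d^*$.
\end{proof}

\section{Exactness of TFA}
\label{sec:lower}

In this section \emph{there is no shaping and propagation delays are zero}. Thus $a_i(t;z)=\sum_{f\ni i}\alpha_f(t+z_{f,i})$.

\subsection{A Lower Bound from the Girth}

Define the TFA map with one flow left out:
\[
F_i^-(d)=\min_{g\ni i}\;h\Big(\sum_{f\ni i,\,f\ne g}\alpha_f\big(\cdot+\calY_{f,i}(d)\big),\;\beta_i\Big).
\]
It is isotonic, at most $F$, and continuous by Lemma~\ref{lem:h}. Let $c^k=(F^-)^k(0)$.

\begin{theorem}\label{th:lower}
Let $k\ge1$. If the girth exceeds $4k$, then for every node $i$ and every flow $g_0\ni i$,
\[
W_i\ge c_i^k\qquad\text{and}\qquad W_{g_0,i}\ge c_i^k+\calY_{g_0,i}(c^k).
\]
\end{theorem}
\begin{proof}
\textbf{Part A: setting.} The ball of radius $2k$ around $g_0$ in the incidence graph is a tree, which we root at $g_0$. The words parent, child and subtree refer to this tree. For $1\le m\le k$, a node at depth $2(k-m)+1$ has \emph{rank} $m$. It is crossed by its parent flow and by its children, and by no other flow. Unless stated otherwise, nodes are transparent and sources are silent.

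Node $v$ \emph{holds} flow $g$ until time $t$ if $B_{g,v}=0$ on $(-\infty,t]$ and $B_{g,v}=A_{g,v}$ afterwards. A number $w$ is \emph{$m$-feasible at $v$} if $w=0$ or $0<w<c_v^m$. We prove the following claim by induction on $m$.

\begin{quote}
Let $v$ have rank $m$ and parent $g$. Let $t_0\in\mathbb R$ and let $w$ be $m$-feasible at $v$. The sources and nodes in the subtree of $v$ have an admissible behaviour in which $v$ holds $g$ until $t_0+w$, for any input of $g$ such that $A_{g,v}(t_0)=0$.
\end{quote}
For now, sources may start at negative times.

\textbf{Part B: the traffic entering $v$.} If $w=0$, leave $v$ transparent. Otherwise $F^-_v(c^{m-1})>w$. By continuity there is a vector $e$, with $e_u$ being $(m-1)$-feasible at each node $u$, such that $F_v^-(e)>w$. If $m=1$, then $e=0$. Put $J_f=\calY_{f,v}(e)$. By definition of $h$, there is $y>0$ such that
\begin{equation}\label{eq:y}
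\sum_{f\ni v,\,f\ne g}\alpha_f(y+J_f)>\beta_v(y+w).
\end{equation}
For $\kappa\in[0,1]$, give each child $f$ of $v$ the source
\[
S_f(t)=\kappa\,\alpha_f\big(\min(t,t_0)-t_0+y+J_f\big).
\]
It starts at $t_0-y-J_f$, stops at $t_0$, and is admissible by sub-additivity.

If $m>1$, the nodes $u_1,u_2,\dots$ of $\pred_f(v)$, listed in path order, are children of $f$ of rank $m-1$. By induction, $u_1$ can hold $f$ until $t_0-y-J_f+e_{u_1}$, then $u_2$ can hold it for a further time $e_{u_2}$, and so on. The subtrees used for different nodes and different flows are disjoint, so these behaviours are compatible. If $m=1$, then $J_f=0$ and these nodes stay transparent.

In both cases, $A_{f,v}$ vanishes up to $t_0-y$ and equals $S_f$ afterwards. Let $E=\sum_{f\ne g}A_{f,v}$. This function is proportional to $\kappa$ and is constant from $t_0$ on.

\textbf{Part C: the service at $v$.} Consider
\begin{align*}
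Q(\kappa)&=E(t_0)-(E*\beta_v)(t_0+w)\\
&=\sup_{s\le t_0+w}\{E(t_0)-E(s)-\beta_v(t_0+w-s)\}.
\end{align*}
It is Lipschitz in $\kappa$, and $Q(0)=0$. Taking $s=t_0-y$ and using \eqref{eq:y} gives $Q(1)>0$. Fix $\kappa$ with $Q(\kappa)>0$. Note for later use that $Q(\kappa)$ can be made as small as we wish. Set
\[
B_v(t)=\begin{cases}(E*\beta_v)(t),&t\le t_0+w,\\ A_v(t),&t>t_0+w.\end{cases}
\]
This function is nondecreasing, left-continuous and at most $A_v$. Share it among the flows in order of arrival, serving simultaneous arrivals in proportion to their sizes. Then FIFO holds.

For $t\le t_0+w$ we have $(E*\beta_v)(t)<E(t_0)$. The infimum that defines $(E*\beta_v)(t)$ can therefore be restricted to $s\le t_0$, where $E(s)=A_v(s)$. Hence $B_v(t)\ge(A_v*\beta_v)(t)$. For later $t$ this inequality is trivial.

Finally, $B_v(t_0+w)<A_v(t_0)$ and $A_{g,v}(t_0)=0$. So no data of $g$ leaves before $t_0+w$, and the claim is proved.

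\textbf{Part D: conclusion.} Let $S_{g_0}=\alpha_{g_0}$. Apply the claim successively to the nodes $u$ of $\pred_{g_0}(i)\cup\{i\}$, in path order, with $k$-feasible numbers $w_u$. Then translate time so that all sources start after $0$. Since $\alpha_{g_0}(t)>0$ for $t>0$, the delay of $g_0$ is at least $w_u$ at node $u$ and at least $\sum_uw_u$ from end to end. Let each $w_u$ tend to $c_u^k$.
\end{proof}

In the linear model, $F(d)=F(0)+Md$, where
\begin{equation}\label{eq:M}
F_i(0)=T_i+\sum_{f\ni i}\frac{b_f}{R_i},\qquad M_{ij}=\sum_{f\ni i:\,j\in\pred_f(i)}\frac{r_f}{R_i}.
\end{equation}
The pessimism of TFA can then be bounded from its own output.

\begin{corollary}\label{cor:lin}
In the linear model, suppose that $d^*$ is finite, that every node carries at least two flows, and that the girth exceeds $4k$. Let
\[
q=\max_i\Big(1-\frac{F_i(0)}{d_i^*}\Big)<1,\qquad \eta=\max_{i,\,f\ni i}\frac{b_f+r_fz^*_{f,i}}{R_id_i^*}.
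\]
Then $\big(1-q^k-\frac{\eta}{1-q}\big)d_i^*\le W_i\le d_i^*$ for every $i$.
\end{corollary}
\begin{proof}
We have $Md^*\le qd^*$, and $F^-(x)\ge F(x)-\eta d^*$ for $0\le x\le d^*$. If $c^m\ge(1-\varepsilon)d^*$ with $\varepsilon\ge0$, it follows that
\[
c^{m+1}\ge d^*-\varepsilon Md^*-\eta d^*\ge(1-q\varepsilon-\eta)d^*.
\]
Iterate from $\varepsilon=1$ and apply Theorems~\ref{th:correct} and~\ref{th:lower}.
\end{proof}

\subsection{Exactness over Covers}

An \emph{$N$-cover} of a network is built in two steps.
\begin{enumerate}
\item Replace each flow $f$ by $N$ flows with the same tree and with arrival curve $\alpha_f/N$.
\item Take a finite covering graph of the resulting incidence graph, i.e., a graph with a homomorphism onto it that is bijective on every neighbourhood. A vertex above a node is a \emph{copy} of that node, with the same service curve. A vertex above a flow is a copy of that flow, with the same arrival curve. It is adjacent to one copy of each node of its tree, and visits these in the same order.
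\end{enumerate}
Every copy of $i$ carries exactly $N$ copies of each flow $f\ni i$. Hence, if all copies of each node $j$ are given the value $d_j$, the TFA map of the cover returns $F_i(d)$ at every copy of $i$. All covers thus have the same iterates $F^k(0)$ and the same limit $d^*$. They also have the same loads and path lengths, and covers of unicast networks are unicast. By Lemma~\ref{lem:girth}, there are $N$-covers of arbitrarily large girth for every $N$.

\begin{theorem}\label{th:exact}
Consider a network without shaping, and any sequence of $N$-covers of it along which $N$ and the girth tend to infinity.
\begin{enumerate}
\item The worst-case delay at every copy of node $i$ is at most $d_i^*$ and tends to $d_i^*\in(0,\infty]$. The worst-case end-to-end delay of every copy of flow $f$, up to its copy of $i$, is at most $z^*_{f,i}+d_i^*$ and tends to this value.
\item Suppose that each $\beta_i$ is $C_i$-Lipschitz, with $C_i>0$, and let $L_i>0$. Item 1) remains true if the total output of every copy of $i$ is required to have arrival curve $L_i+C_it$.
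\end{enumerate}
\end{theorem}
It follows that $d^*$ is the smallest bound that is valid for all covers. A method that does better than unshaped TFA on some network must lose its whole advantage along such a sequence. Item 2) shows that this is not an effect of unlimited line rates.
\begin{proof}
1) The upper bounds follow from Theorem~\ref{th:correct}. Let $\theta=1-1/N$ and $F_{\theta,i}(d)=h(\theta a_i(\cdot\,;\calY(d)),\beta_i)$. When one flow is removed at a node of an $N$-cover, at least $N-1$ copies of every flow remain. By induction on $k$, the vector $c^k$ of the cover is at least $F_\theta^k(0)_i$ at every copy of $i$.

Next, $F_\theta^k(0)\uparrow F^k(0)$ as $\theta\uparrow1$. Indeed, if this holds for $k$, then $\theta a_i(t;\calY(F_\theta^k(0)))$ increases to $a_i(t;\calY(F^k(0)))$ by left-continuity, and Lemma~\ref{lem:h} gives it for $k+1$.

For fixed $k$, Theorem~\ref{th:lower} applies to all but finitely many covers in the sequence. The lower limit of the worst-case delays at the copies of $i$ is therefore at least $F^k(0)_i$. The same holds for sums along a path. Let $k\to\infty$.

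2) The additional constraint cannot increase worst-case delays. So it suffices to check, for fixed $k$, that the trajectories of Theorem~\ref{th:lower} satisfy it when $N$ is large and the girth exceeds $4k+2$.

In these trajectories, the delay at a non-transparent copy $v$ of $i$ is at most $F^k(0)_i$. Indeed, the parent flow waits at most $w<c_v^m$. The children are served first, and $E$ has arrival curve $\sum_{f\neq g}\alpha_f(\cdot+J_f)$, so they wait at most $F_v(e)$, where $e\le c^{m-1}$.

Hence each copy of an original flow $f$ has, at every point, the arrival curve $\alpha_f(\cdot+\Delta)/N$, where $\Delta=\sum_{i=1}^nF^k(0)_i$. By sub-additivity this curve is at most $K(1+t)/N$, with $K$ independent of the cover. Take $N$ such that $K/N\le\min_i\min(L_i/2,C_i)$, and take every $Q(\kappa)\le\min_iL_i/2$.

By the girth condition, a transparent node carries at most one non-silent flow, so it satisfies the constraint. At any other node, the output up to $t_0+w$ is $E*\beta_v$, which is $C_i$-Lipschitz. From then on, the output consists of the amount $Q(\kappa)$ and of the parent flow. The constraint holds there too.
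\end{proof}

\begin{remark}
Theorem~\ref{th:exact} does not assert that the line-shaped TFA bounds of the original network are attained. In a cover of large girth each edge carries one small flow, and the gain from shaping disappears.
\end{remark}

\subsection{Divergence and Instability}

If TFA diverges, Theorem~\ref{th:exact} shows that no bound holds for all covers, but each cover might still be stable. In the linear model we can go further. Let $\rho$ be the spectral radius of the matrix $M$ in \eqref{eq:M}.

A \emph{padded cover} is a cover with one additional one-hop flow at each node. This flow has an arrival curve of the form $rt$, and the node must remain strictly locally stable. By \eqref{eq:M}, padding does not change the TFA map.

\begin{theorem}\label{th:unstable}
Consider a strictly locally stable network in the linear model, without shaping.
\begin{enumerate}
\item If $\rho<1$, the delays in all padded covers are bounded by the finite vector $d^*$.
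\item If $\rho>1$, some padded cover has a trajectory with unbounded delays.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1) follows from \eqref{eq:M} and Theorem~\ref{th:correct}. For item 2), we use the fact that a heavily loaded node which has just served a large burst is ahead of its service curve for a long time. During that time it may delay traffic, and so create larger bursts at other nodes.

\textbf{Part A: the network.} By the Perron--Frobenius theorem, there is $x\ge0$, $x\ne0$, with $Mx=\rho x$. Let $X=\sum_ix_i$, $\mu=\sqrt\rho>1$ and $r_{\max}=\max_fr_f$, all for the original network. Choose first $N$, then an $N$-cover of girth greater than $6$, with $n'$ nodes, and then $\delta>0$, so that
\begin{equation}\label{eq:choice}
\frac{r_{\max}X}{N}+4\delta n'R_iX\le(\mu-1)R_ix_i\quad\text{whenever }x_i>0,
\end{equation}
and so that $\sum_{f\ni i}r_f<(1-\delta)R_i$ for all $i$. Pad every node $u$ to the total rate $(1-\delta)R_u$. Give every copy $u$ of $i$ the value $x_u=x_i$. The equation $Mx=\rho x$ then holds in the padded cover, to which $f$, $b_f$ and $r_f$ now refer.

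Let $\hat b_u=\sum_{f\ni u}b_f>0$. Choose $\lambda_0>0$ such that $\hat b_u\ge\mu\lambda_0R_ux_u$ for all $u$.

\textbf{Part B: the trajectory.} Every source emits $S_f(t)=b_f+r_ft$ for $t>0$. Starting at $0$, time is divided into rounds $m=0,1,\dots$. Round $m$ has scale $\lambda=\lambda_0\mu^m$. It consists of $n'$ slots of length $2\lambda X$, one for each node $v$. The second half $(t_0,t_1]$ of that slot is the \emph{episode of $v$}. During this episode, the \emph{active} nodes are those of $\bigcup_{f\ni v}\pred_f(v)$. Set
\[
\varphi_u(t)=\begin{cases}\max(t_0,\,t-\lambda x_u)&\text{if $u$ is active at time $t$},\\ t&\text{otherwise},\end{cases}
\]
and $B_{f,u}(t)=A_{f,u}(\varphi_u(t))$. This defines each flow along its tree. The function $\varphi_u$ is nondecreasing, left-continuous, at most $t$, and common to all flows at $u$. So all constraints hold, except possibly the service curves.

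For $t\ge0$, define the \emph{lag} of node $u$ by
\[
G_u(t)=\hat b_u+(1-\delta)R_ut-A_u(t).
\]
Then $G_u(0)=\hat b_u$, and $G_u(t)=\sum_{f\ni u}(S_f(t)-A_{f,u}(t))$ for $t>0$. Since $\calY_{f,v}(x)\le X$, at the end of the episode of $v$ we have $A_{f,v}(t_1)=S_f(t_1-\lambda\calY_{f,v}(x))$. Hence
\begin{equation}\label{eq:lag}
G_v(t_1)=\lambda\sum_{f\ni v}r_f\calY_{f,v}(x)=\lambda\rho R_vx_v.
\end{equation}

\textbf{Part C: the service curves.} If $\varphi_u(t)=t$, there is nothing to check. So let $t$ lie in the episode of $v$ in round $m$, and let $u\in\pred_g(v)$ with $x_u>0$.

No flow $g'\ne g$ through $u$ meets another active node $u'$. Otherwise $u'\in\pred_{g''}(v)$ for some $g''$, and the closed walk $v,g,u,g',u',g'',v$ contains a cycle of length $4$ or $6$. Thus only $g$ contributes to the lag of $u$, and $G_u\le\lambda Xr_{\max}/N$ on $[t_0,t_1]$. Therefore
\[
B_u(t)\ge\hat b_u+(1-\delta)R_ut-\lambda R_ux_u-\lambda Xr_{\max}/N.
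\]
Let $s$ be the end of the episode of $u$ in round $m-1$, or $s=0$ if $m=0$. By \eqref{eq:lag} or by the choice of $\lambda_0$, we have $G_u(s)\ge\mu\lambda R_ux_u$. Also $t-s\le4n'\lambda X$. Since
\begin{multline*}
A_u(s)+R_u(t-s)\\=\hat b_u+(1-\delta)R_ut-G_u(s)+\delta R_u(t-s),
\end{multline*}
we obtain from \eqref{eq:choice}
\begin{multline*}
B_u(t)-A_u(s)-R_u(t-s)\\
\ge\lambda\Big[(\mu-1)R_ux_u-\frac{r_{\max}X}{N}-4\delta n'R_uX\Big]\ge0.
\end{multline*}
As $\beta_u(t-s)\le R_u(t-s)$, the service curve is respected.

By \eqref{eq:lag}, the lag of any node with $x_v>0$ is unbounded. Bounded delays would imply bounded lags, so the delays are unbounded.
\end{proof}

\begin{remark}
The construction uses loads close to $1$, instantaneous service, and the freedom that a min-plus service curve gives to a node that has served in advance. We make no claim for strict service curves or for $\rho=1$.
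\end{remark}

\section{Networks That Do Not Start Empty}
\label{sec:init}

We return to the general model. An \emph{initial content} is a finite amount of data that is present in the nodes at time $0$. We represent it by finitely many additional flows. Each emits one burst at time $0$ at some node, and follows the rest of the tree of an original flow.

No fixed bound can hold from time $0$ for all initial contents. We therefore consider the \emph{eventual delay} $e_i$ of a trajectory. It is the infimum of the $\delta\ge0$ such that $B_{f,i}(t)\ge A_{f,i}(t-\delta)$ for all $f\ni i$ and all large enough $t$.

\begin{theorem}\label{th:recover}
Assume (R) and \eqref{eq:rate}, and let $\bar d$ be the greatest fixpoint of $F$. For every initial content and every trajectory, $e\le\bar d$. If the arrival and shaping curves are concave on $(0,\infty)$ and the service curves are convex, then $\bar d=d^*$.
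\end{theorem}
\begin{proof}
By Theorem~\ref{th:rates} and \cite[Theorem~6]{plb}, $\bar d$ exists and is the greatest element of $\lo(F)$. The additional flows have rate $0$, so the enlarged network also satisfies (H), (R) and \eqref{eq:rate}. By Theorems~\ref{th:correct} and~\ref{th:rates}, its delays are bounded. Thus $e$ is finite, and the initial content leaves in finite time.

Fix $\varepsilon>0$ and let $d_j=e_j+\varepsilon$ for all $j$. As in the derivation of \eqref{eq:win}, there is $t_0$ such that, for $t_0\le s<t'$,
\[
A_i(t')-A_i(s)\le a_i(t'-s;\calY(d))\le\beta_i(t'-s+F_i(d)).
\]
With $t'=t-F_i(d)$, this gives $A_i(s)+\beta_i(t-s)\ge A_i(t')$ for all $s\in[t_0,t]$. For $s<t_0$ and $t$ large, strict local stability gives $\beta_i(t-s)\ge\beta_i(t-t_0)\ge A_i(t)$. Hence $B_i(t)\ge A_i(t')$ for large $t$, and FIFO yields $e_i\le F_i(d)$. Letting $\varepsilon\to0$ gives $e\in\lo(F)$, so $e\le\bar d$.

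In the concave case, let $\beta_i^{-1}(y)=\inf\{t\ge0:\beta_i(t)\ge y\}$, which is concave and nondecreasing. By (H),
\[
F_i(d)=\sup_{t>0}\{\beta_i^{-1}(a_i(t;\calY(d)))-t\}.
\]
The expression in braces is jointly concave in $(t,d)$. So $F$ is concave, and \cite[Theorem~7]{plb} gives $d^*=\bar d$.
\end{proof}

Without concavity, the gap between $d^*$ and $\bar d$ can reflect actual behaviour of the network.

\begin{theorem}\label{th:lock}
For every integer $w\ge1$, there is a network with periodic multicast flows, constant-rate service curves and no shaping, which satisfies (R) and \eqref{eq:rate}, such that
\begin{enumerate}
\item $d_i^*<1$ at every node;
\item for some initial content and some trajectory, $e_i\ge w$ at every node.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P=2w+3$ and $\Lambda=(w+1)P$. Every node has service curve $Pt$, every flow has arrival curve $\lceil t/P\rceil$, and propagation delays are zero.

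For each $p\in\mathbb Z/\Lambda\mathbb Z$ there are $P-2$ flows of \emph{phase} $p$. Each flow first crosses a \emph{trunk} of $P$ nodes. The trunks are disjoint and contain all the nodes. The $j$-th trunk node of a flow of phase $p$ has phase $p-(P-j+1)w$, which differs from $p$ modulo $\Lambda$. After its trunk, a flow is multicast to all nodes that have its own phase, and it ends there. Each node thus carries one trunk flow and $P-2$ terminating flows.

1) Let $d_i=(P-1)/P$ for all $i$. Clearly $F(0)\ge d$. Since $\calY_{f,i}(d)\le P-1$, we have for $t>0$
\begin{align*}
a_i(t;\calY(d))&\le(P-1)\Big(1+\Big\lceil\frac{t-1}{P}\Big\rceil\Big)\\
&\le(P-1)(1+t)\le P(t+d_i).
\end{align*}
So $F(d)\le d$, and $d^*=d$. Assumption (R) is clear, and \eqref{eq:rate} follows from item 2) of Theorem~\ref{th:rates}.

2) We first describe a $\Lambda$-periodic behaviour on the whole time axis. A flow of phase $p$ emits a unit packet at every time congruent to $p$ modulo $P$. At every time $s$ congruent to its phase modulo $\Lambda$, a node receives $w+1$ packets from each terminating flow. It queues them ahead of any trunk packet that arrives at the same instant. It serves at rate $P$ until $s+w$, then empties instantly, and it is transparent until $s+\Lambda$. Since $(P-2)(w+1)=Pw+1$, no trunk data leaves during $[s,s+w)$.

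We must check that the terminating flows do arrive in this way. Take a flow of phase $p$, a time $t\equiv p\pmod\Lambda$, and the $w+1$ packets emitted at $t-wP,\dots,t-P,t$. Let $s_j=t-(P-j+1)w$, which is congruent to the phase of the $j$-th trunk node. By induction on $j$, the packet emitted at $\tau$ enters that node at time $\max(\tau,s_j)\in[s_j,s_j+\Lambda)$ and leaves it at $\max(\tau,s_{j+1})$. As $s_{P+1}=t$, all $w+1$ packets leave the trunk at time $t$, as required. The first of them waits $w$ at every trunk node.

Now restrict this behaviour to nonnegative times, and take the queues at time $0$ as initial content. Every node serves at rate at least $P$ whenever it is not empty, so it offers its service curve. Every node delays some packet by $w$ in every period.
\end{proof}

\section{Background: Horizontal Deviations and Girth}
\label{sec:back}

The following facts are elementary, and the second is classical. We include proofs for completeness.

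\begin{lemma}\label{lem:h}
Let $\beta$ be a curve, and let $a$, $a'$ and $a_m$ be nondecreasing and left-continuous on $(0,\infty)$.
\begin{enumerate}
\item If $h(a,\beta)\le\delta<\infty$, then $a(t)\le\beta(t+\delta)$ for all $t>0$.
\item If $a_m\uparrow a$ pointwise, then $h(a_m,\beta)\uparrow h(a,\beta)$.
\item If $\varepsilon\ge0$ and $a'(t)\le a(t+\varepsilon)$ for all $t>0$, then $h(a',\beta)\le h(a,\beta)+\varepsilon$.
\end{enumerate}
In particular, under (H), $F$ and $F^-$ are finite and Lipschitz.
\end{lemma}
\begin{proof}
1) For $0<\varepsilon<t$ we have $\delta+\varepsilon>h(a,\beta)$, so $a(t-\varepsilon)\le\beta(t+\delta)$. Let $\varepsilon\to0$.

2) Let $\delta=\sup_mh(a_m,\beta)\le h(a,\beta)$. If $\delta$ is finite, then $a_m(t)\le\beta(t+\delta)$ for all $m$ by 1). Hence $h(a,\beta)\le\delta$.

3) This is immediate from the definition of $h$.

Finally, if $z'_{f,i}\le z_{f,i}+\varepsilon$ for all $f$, then $a_i(t;z')\le a_i(t+\varepsilon;z)$. By 3), $\calD_i(z')\le\calD_i(z)+\varepsilon$. The same holds when one flow is left out.
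\end{proof}

\begin{lemma}\label{lem:girth}
Every finite simple graph has finite covering graphs of arbitrarily large girth.
\end{lemma}
\begin{proof}
Given a graph $(V,\mathcal E)$, take the vertex set $V\times(\mathbb Z/2\mathbb Z)^{\mathcal E}$. For each edge $\epsilon=\{x,y\}$ and each $s$, join $(x,s)$ to $(y,s+\mathbf 1_\epsilon)$. This is a covering graph.

A cycle in it projects to a closed walk without backtracking, whose edges therefore contain a cycle. This walk uses each of its edges an even number of times. So the girth is at least doubled. Repeat the construction.
\end{proof}

\section{Numerical Illustration}
\label{sec:num}

\emph{Several fixpoints.} Take two nodes with service curve $3t$, and two flows with arrival curve $\lceil t\rceil$ and paths $(1,2)$ and $(2,1)$. Without shaping, $F(d_1,d_2)=(\phi(d_2),\phi(d_1))$, where $\phi(d)=\max(2/3,d)$ on $[0,1]$ and $\phi(d+1)=\phi(d)+1/3$. The fixpoints are the vectors $(d,d)$ with $2/3\le d\le1$. The greatest fixpoint gives the bound $1$, and so does the leaky bucket $1+t$. Every version of TFA returns $2/3$, which is valid by Theorem~\ref{th:correct}. This value is attained when both sources emit together and one node is transparent.

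\emph{The ring of \cite{plb}.} There are $n$ nodes with $R=10^7$~bit/s and $T=1$~ms. There are $n$ flows of $n-1$ hops, with $b=1000$~bits and $r=0.7R/n$. Without shaping, all row sums of $M$ are equal, and $\rho=0.35(n-1)(n-2)/n$.

For $n=5$ we have $\rho=0.84$ and $d_i^*=8.75$~ms. By Corollary~\ref{cor:lin}, in an $N$-cover of girth greater than $4k$, the true worst-case delay at each node lies between $(1-0.84^k-2.7/N)\,d_i^*$ and $d_i^*$. For $n\ge6$ we have $\rho\ge7/6$. By Theorem~\ref{th:unstable}, some finite, strictly locally stable unicast network with the same TFA iterates is then unstable.

\section{Conclusion}

The equivalence and the correctness of the versions of TFA do not depend on concavity, provided that the single-node bounds are positive and finite and that the network starts empty. Without line shaping, the common limit is also exact over the covers of the network. In the linear model, spectral radius $1$ is the threshold for the stability of all padded covers.

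The covers that approach the bound are very large. The converse thus limits what can be deduced from local data, and leaves room for finer methods on small networks. We have not settled the tightness of line-shaped bounds on edges that carry many flows, the existence of an unstable padded cover when $\rho=1$, or whether Theorem~\ref{th:lock} holds with unicast flows only.

\end{document}
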